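# Logarithmic freezing of crowd dynamics at unit density with ranked resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical agents competing for $N$ ranked resources. An agent who is alone stays put. The others move independently and in parallel, with probabilities that depend only on the rank of their present resource and the size of its crowd. For every sufficiently large $N$ we construct such a rule, depending on $N$, that reaches one agent per resource in $O(\log N)$ expected steps from every initial configuration. It uses no memory, clock, shared randomness or information about other resources. We prove that this worst-case time is optimal up to a constant factor, and that rules whose movers choose uniformly among the other resources need time at least of order $N$. The constant in our upper bound is very large.

## I. Introduction

How much coordination can come out of identical, automatic responses to local conditions? The Kolkata Paise Restaurant (KPR) problem [1,2] makes this question concrete. Each evening $N$ agents choose among $N$ restaurants of commonly agreed rank, and each restaurant serves one customer.

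Ghosh, De Martino, Chatterjee, Marsili and Chakrabarti [3] dropped the ranks, allowed $gN$ agents, and studied zero-range rules: an agent in a crowd of $n\ge2$ moves to a random site with probability $v(n)$. In the mean field case with $v(n)=1-p$, they found that the system fails to freeze above $g_c=(1+p)/2$. The best patience $p$ gives the relaxation time $-1/\log[g(2-g)]$, which diverges as $g\to1$. They left the case of ranked restaurants open.

In this paper we ask how far these times can be improved at $g=1$ if the ranks are restored and nothing else is added. We show that the active phase can be removed altogether, and that the best worst-case freezing time is $\Theta(\log N)$.

Cooper et al. [4] proved the threshold $(1+p)/2$, with logarithmic freezing time below it and exponential time above it. For agents who see only their own crowd, Biswas, Sinha and Chakrabarti [5] report full utilization in time about $eN$, with a strategy that also uses who was served. They suggest that a time independent of $N$ is impossible. Dhar, Sasidevan and Chakrabarti [6] give a strategy taking time of order $\log N$, but their agents know which restaurants were empty. The agents of Alpern and Reyniers [7] likewise see all the populations. We know of no earlier sublinear bound for agents who see only their own crowd.

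Our construction borrows several ideas. The rule by which a crowd sheds its surplus is that of [6]. Resetting the population and then assigning places through a binary tree is a known approach to self-stabilizing ranking [8,9], and our blocks resemble the traps of [9]. In those works agents interact in randomly scheduled pairs, and protocols that freeze need linear time. Our difficulties are different. Members of a crowd cannot take distinct deterministic actions, every site used for coordination must also end up with one agent, and a lone agent moves only after someone has found it.

Section II defines the models and the fast rule. Section III states the results, Sec. IV proves them, and Sec. V discusses their limits.

## II. The models

### A. Zero-range rules with ranks

There are $N$ labelled sites and $N$ agents. The agents on a site form a *crowd* if there are at least two of them. A *rule* gives a probability distribution $K(x,n;\cdot)$ on the sites for each site $x$ and each $n\ge2$.

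In one step, every agent in a crowd of size $n$ at $x$ independently picks its next site from $K(x,n;\cdot)$. Lone agents stay. The *freezing time* $T$ is the first time with no crowd. The rule is *unranked* if each agent stays with probability $1-v(n)$ and otherwise picks one of the other sites uniformly.

### B. The fast rule

The rule gathers all agents on one site and then deals them out. Put
$$t_*=\lceil C_0\log N\rceil,\qquad L=\lceil C_1\log N\rceil,\qquad \ell=4L+1 .$$
The absolute constant $C_0$ is fixed in Sec. IV D. We then take $C_1$ large, and finally $N$ large.

Six sites $X,Y,W,F_1,F_2,F_3$ form the *lobby*. Write $N-6=R\ell+r$ with $0\le r<\ell$. The other sites form a *grid* of blocks, with $R$ rows and $L$ columns. Blocks in columns $j<L$ have four sites. Blocks in column $L$ have five sites, except for $r$ of them that have six.

Each block has a *centre*, and its other sites are *leaves*. Three of the leaves are named $P,Q,Z$. For a given block, $b$ is its number of sites, and $h$ is the number of sites in it and in the later blocks of its row. Thus $h\ge9$ when $j<L$. A crowd in the block is *large* if its size exceeds $b$.

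Below, $n$ always denotes the size of the crowd concerned.

**Blocks.** A block in column $j$ has these instructions.

- (B1) At the centre with $n\le b$, each agent picks a uniform site of the block.
- (B2) For $j<L$, a crowd at the centre with $n=h$, or at $P$ or $Q$ with $n=h-1$, *splits*: each agent goes to $P$ with probability $4/h$, and otherwise to $Q$.
- (B3) For $j<L$, a crowd at $Q$ with $n=h-4$ goes to the leaf $P$ of the next block of the row.
- (B4) Any other crowd at the centre goes to the site $c_{3j+1}$ defined next. A crowd at a leaf with no other instruction goes to the centre.

**The sweeping line.** Let $c_{3j-2},c_{3j-1},c_{3j}$ be the leaves $Z$ of column $j$ in rows $1,2,3$, and let $c_{3L+1}=X$.

- (S1) A large crowd at $c_{3j-1}$ or $c_{3j}$ goes to the next site of the line.
- (S2) Each agent of a large crowd at $c_{3j-2}$ goes to any given *target* with probability $\mu/n$, and otherwise to $c_{3j-1}$.

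The targets and $\mu$ depend on $n$.

- If $n<\sqrt\ell$, there are no targets.
- If $\sqrt\ell\le n<N/10$, the sweep is *partial*. Here $\mu=10$, and the targets are the leaves $P,Q,Z$ of column $j$ in rows $4,\dots,k+3$, where $k=\min(R-3,\lfloor n/60\rfloor)$.
- If $n\ge N/10$, the sweep is *full*. Here $\mu=\mu_j$, and the targets are all leaves of column $j$ that are not on the line.

We choose $\mu_j\in\{\ell/10^5,\ell/10^3\}$ so that $[\mu_j/2,11\mu_j]$ contains none of the sizes $h-4,h-1,h$ of column $j$. This is possible because those sizes differ by at most five. In every case an agent picks $c_{3j-1}$ with probability at least $1/2$.

**The lobby.**

- (W1) Crowds move along $X\to Y$ and $F_1\to F_2\to F_3\to c_1$.
- (W2) At $Y$ with $n<N$, an even crowd goes to $W$. In an odd crowd, each agent goes to $X$ with probability $1/n$, and otherwise stays.
- (W3) At $W$, an odd crowd goes to $F_1$. In an even crowd, each agent *leaks* to $F_1$ with probability $1/(n\log N)$, and otherwise stays.
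- (W4) At $Y$ with $n=N$, each agent goes to any given lobby site with probability $1/N$, and otherwise to the root register defined below. We call this a *launch*.

### C. The dealing protocol

We first describe a protocol on abstract *stations*, which delivers the exact number of agents to each row. Form a binary tree by halving the set of rows, as evenly as possible, down to single rows. The size $s$ of a node is the number of sites in its rows. An internal node has $s\ge2\ell$, and its children have sizes $s_1,s_2\ge s/4$.

Every node has an *entrance*. Agents at the entrance of a single row stay there. An internal node also has stations $D_1,D_2$, and a group of exactly $s_i$ agents at $D_i$ goes to the entrance of child $i$.

**Small nodes, $s\le(\log N)^{30}$.** From the entrance each agent goes to $D_i$ with probability $s_i/s$. A group of $n<s_i$ at $D_i$ stays. If $n>s_i$, each member changes side with probability $(n-s_i)/n$, and otherwise stays.

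**Big nodes, $s>(\log N)^{30}$.** These nodes prepare many candidate corrections at once, so as to divide exactly in bounded expected time. Put $u=\lceil s^{0.6}\rceil$. There are further stations $S_1,S_2,S_1',S_2'$, and *trial* stations $(d,i)$ for $u\le d\le3u$ and $1\le i\le\lfloor\sqrt u\rfloor$. An attempt takes four steps.

1. From the entrance each agent goes to $S_1$ with probability $(s_1+2u)/s$, and otherwise to $S_2$.
2. The group at $S_2$ goes to $S_2'$. If $S_1$ holds $n=s_1+d$ agents with $u\le d\le3u$, each goes to any given trial station $(d,i)$ with probability $d/n$. All remaining agents of $S_1$ go to $S_1'$.
3. Each $S_i'$ sends its group to $D_i$. A group at $(d,i)$ goes to $D_2$ if its size is exactly $d$, and otherwise to $D_1$.
4. A group at $D_i$ of size other than $s_i$ returns to the entrance.

**Registers.** Assign to each pair (station, $t$), with $0\le t\le t_*$, its own leaf $Z$ outside the first three rows. This leaf is a *register* of layer $t$. The root register is the one for the root's entrance in layer $0$.

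There are enough leaves. A big node has $O(s^{0.9})=O(s/\log^3N)$ stations, and the sizes of all nodes sum to $O(N\log N)$. So we need at most
$$(t_*+1)\bigl(6R+O(N/\log^2N)\bigr)\le N/5$$
registers, while $(R-3)L\sim N/4$ leaves are available.

- (R) A crowd with $n\ge\ell/4$ at a register of layer $t<t_*$ follows the instruction of its station, moving to registers of layer $t+1$. In layer $t_*$, such a crowd at the entrance of a row goes to the leaf $P$ of that row's first block.

Other crowds at registers follow (B4). This completes the rule. Every instruction depends only on the site and on $n$.

## III. Results on the freezing time

**Theorem 1.** There is an absolute constant $C$ such that, for all sufficiently large $N$, the rule of Sec. II satisfies
$$\Pr(T>kC\log N)\le2^{-k},\qquad k=1,2,\dots,$$
from every configuration of $N$ agents.

**Theorem 2.** Consider any rule for $N\ge2$ agents on $N$ sites.

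(a) From any configuration with $H\ge1$ empty sites, $\Pr(T\le t)\le3\cdot8^t/H$.

(b) From some configuration with one empty site, $\mathbb ET\ge\log_2(N-1)-3$.

(c) If the rule is unranked and $N$ is sufficiently large, then $\Pr(T\le t)\le2t/(N-1)$ from every configuration with a crowd.

Consequently
$$\inf_{\text{rules}}\ \max_{\text{initial configurations}}\mathbb ET=\Theta(\log N).$$
By (a), this order is also optimal when the agents start at independent uniform sites, or all on one site. Part (a) also confirms the suggestion of [5] for the rules of Sec. II A.

## IV. Analytical treatment

"With high probability" (whp) means with probability tending to one as $N\to\infty$, uniformly in the starting configuration. The letter $\kappa$ denotes positive absolute constants. For a binomial variable $B$ with $n$ trials and mean $\mu$, we use the standard bounds
$$\Pr(B\ge x)\le2^{-x}\quad(x\ge6\mu),\qquad \Pr(B\le x)\le e^{-\mu}(e\mu/x)^x\quad(0<x\le\mu),$$
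$$\Pr(B\notin[\mu/2,2\mu])\le2e^{-\mu/8},\qquad \Pr(|B-\mu|\ge x)\le2e^{-2x^2/n}.$$

### A. Relaxation of the grid

In the *free grid*, nobody enters from the lobby, (R) is switched off, and agents reaching $X$ are removed.

Give a block of column $j$ the *level* $3j-2$ in row 1, $3j-1$ in row 2, and $3j$ otherwise. Every move between blocks of the free grid raises the level. The arrivals at a block are therefore independent of the choices made inside it, and we may condition on them.

**Lemma 1.** Consider a block of the free grid with prescribed arrivals.

(i) An agent in a large crowd leaves the block within four steps with probability at least $\kappa$.

(ii) If there are no arrivals, then with probability at least $\kappa$ the block loses an agent or becomes free of crowds within a bounded number of steps.

*Proof.* (i) On the sweeping line, the agent leaves at once with probability at least $1/2$. Elsewhere its crowd leaves or splits, possibly after one step to the centre.

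Suppose it splits, with size $n\in\{h-1,h\}$. Condition on the moves of all agents outside this crowd, and let $x$ of them be at $Q$ after the step. Consider the event that our agent goes to $Q$ and exactly $i$ members go to $P$, where $i$ is chosen as follows.

- If $x\le1$, take $i=n-h+4+x$. Then $Q$ holds $h-4$ agents, who leave by (B3).
- If $x\ge2$, take $i=0$. Then $Q$ holds more than $h$ agents, who go to the centre and leave by (B4).

Since $0\le i\le5$, this event has positive probability for each $h\ge9$, with a positive Poisson limit as $h\to\infty$. Its probability is thus bounded below.

(ii) By (i), it suffices to create a large crowd or remove all crowds. Any specified outcome of (B1) has probability at least $6^{-6}$.

Suppose no crowd is large. Let the agents at the centre stay for one step, while the other crowds join them. There is now a single crowd. If the block holds at most $b$ agents, let this crowd scatter to distinct sites that hold nobody else. Otherwise, as long as it is not large, let it move onto a lone agent and return to the centre. It becomes large after at most five such trips. ∎

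**Lemma 2.** From any configuration of at most $N$ agents, the free grid has no crowd after $O(\log N)$ steps, whp.

*Proof.* Let a block hold $m(t)$ agents, of whom $a(t)$ are in crowds, so that $a\le m\le a+6$. Let $I$ be the number of arrivals in the first $t_0$ steps. We claim that, for a large absolute constant $t_0$ divisible by four,
$$\mathbb E\,a(t_0)\le\tfrac12a(0)+39I. \tag{1}$$

All but at most 36 agents of the block are in large crowds. Iterating Lemma 1(i) gives
$$\mathbb E\,m(t_0)\le(1-\kappa)^{t_0/4}m(0)+36+I\le\tfrac14a(0)+38+I .$$
This proves (1) if $I\ge1$ or $a(0)\ge152$. The case $I=a(0)=0$ is trivial.

In the remaining case $I=0$, $a(0)\ge2$, and $m<158$ throughout. Applying Lemma 1(ii) at most 158 times removes all crowds in bounded time, with probability bounded below. For large $t_0$, a crowd therefore survives with probability at most $1/158$. Hence $\mathbb E\,a(t_0)\le1$, which proves (1).

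Let $A_\rho$ be the sum of $a$ over the blocks of level $\rho$. The sum $\sum_{\sigma<\rho}A_\sigma$ at most doubles in a step, since each mover disturbs at most one lone agent. So level $\rho$ receives at most $2^{t_0}\sum_{\sigma<\rho}A_\sigma(0)$ arrivals in $t_0$ steps. Put
$$\Phi=\sum_{\rho=1}^{3L}\gamma^{3L-\rho}A_\rho,\qquad\gamma=1+156\cdot2^{t_0}.$$
Summing (1) gives
$$\mathbb E\,\Phi(t_0)\le\Bigl(\frac12+\frac{39\cdot2^{t_0}}{\gamma-1}\Bigr)\Phi(0)=\frac34\Phi(0).$$
Now $\Phi(0)\le N\gamma^{3L}=N^{O(1)}$, and $\Phi\ge2$ while a crowd exists. Iteration and Markov's inequality finish the proof. ∎

### B. Coming to rest

The *leak-free* dynamics is obtained by setting the leak probability in (W3) to zero. In the true dynamics a step has no leak with probability at least $1-1/\log N$, and conditionally on this it is a leak-free step. So for an event $\mathcal A$ decided by a stopping time $\tau\le t$,
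$$\Pr(\mathcal A,\text{ no leak up to }\tau)\ge(1-1/\log N)^t\,\Pr\nolimits_{\text{leak-free}}(\mathcal A). \tag{2}$$
For $t=O(\log N)$ the prefactor is bounded below.

Let $\mathcal G$ be the event that, in the first $N$ steps, no use of (S2) sends more than $\ell/50$ agents to one target. It fails with probability at most $N^22^{-\ell/50}=o(1)$.

On $\mathcal G$, a register that has just received nobody by (R) or (W4) holds at most $\ell/50+7<\ell/4$ agents. Induction on the layer gives the following.

$(*)$ On $\mathcal G$, and until a launch or time $N$, rule (R) is not used after time $t_*$. If no register starts with $\ell/4$ or more agents, (R) is not used at all.

A configuration is *at rest* if it has no crowd, except possibly an even crowd at $W$.

**Lemma 3.** From any configuration, the leak-free dynamics reaches a launch or comes to rest within $O(\log N)$ steps, whp.

*Proof.* Stop at the first launch. Suppose first that departures from $W$ are forbidden. After three steps nobody enters the grid. By $(*)$ and Lemma 2, whp the grid is free of crowds after $O(\log N)$ steps.

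The crowds at $X$ and $Y$ then disappear within four steps with probability at least $\kappa$. Indeed, let $Y$ send nobody to $X$ in the first step, so that $X$ holds at most one agent. If $Y$ now has an odd crowd, let it send exactly one agent. All crowds left at $X$ and $Y$ are even, and they reach $W$ within two more steps. Repeating this, whp there is no crowd outside $W$ at some fixed time $t_1=O(\log N)$.

The leak-free dynamics agrees with this modified one until a departure from $W$. If no departure occurs by time $t_1+1$, the configuration at time $t_1$ is at rest. After a departure, $W$ holds an even number of agents and receives only even crowds, so there is no second departure. We then apply the argument once more. ∎

### C. Collecting the agents

A *sweep starts* when the only crowd is at $F_3$ and $W,F_1,F_2$ are empty. Note that whenever there is just one crowd, its size is one plus the number of empty sites.

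**Lemma 4.** Run the leak-free dynamics from the start of a sweep with a crowd of size $n_1$, and let $J=\lfloor L/2\rfloor$.

(a) Whp, from time $3J+1$ until a launch or time $N$, the first $J$ columns contain at least $N/10$ empty sites.

(b) If $n_1\ge N/10$, whp all $N$ agents are at $Y$ at time $3L+2$.

*Proof of (b).* Whp, every target of each full sweep receives between $\mu_j/2$ and $2\mu_j$ agents, and more than six agents follow the line. Counting the lone agents picked up, the crowds at the targets, and then at the centres, have sizes in $[\mu_j/2,11\mu_j]$. They are large, and they trigger none of (B2), (B3) and (R).

So three steps after the crowd is at $c_{3j-2}$, all its members and all agents of column $j$ are at $c_{3j+1}$. The crowd never shrinks, so every sweep is full. Finally it picks up any agents at $X$ and $Y$.

*Proof of (a).* Work on $\mathcal G$. By $(*)$, rule (R) is not used. Nobody leaves $W$, since it starts empty.

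Rules (B2) and (B3) are not used in the first $J$ columns either. Before their first use there, each leaf off the line holds at most $\ell/50+7$ agents, and each centre holds fewer than $\ell/4$. But $h-4>\ell/2$ in these columns.

Agents thus enter a column $j\le J$ only at $c_{3j-2}$, where they form large crowds. The first to do so arrive at time $3j-2$. Call them the *front*, and let $n_j$ be their number. Later arrivals reach the targets and $c_{3j-1}$ no earlier than time $3j$, and the centres and $c_{3j}$ no earlier than time $3j+1$. They therefore have no effect on $n_{j+1}$.

Among the front and the original agents of column $j$, let $r_j$ be the number who do not join the next front. Let $H_j$ be the number of initially empty sites in columns $j,\dots,L$, and put $V_j=n_j-H_j$. Conservation of agents gives
$$V_{j+1}-V_j=4R-r_j. \tag{3}$$
Also $n_1\ge4+H_1$. Hence $V_1\ge4$, and the first crowd at $c_1$ is large whether or not $c_1$ was occupied. We bound (3) in each case of (S2).

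*No targets.* The three sites of the line are emptied, so $V_{j+1}-V_j\ge3$.

*Full sweep.* As in (b), $r_j=0$.

*Partial sweep.* Put $i=\lceil k/4\rceil$. The probability that some $i$ targets each receive at most one agent is at most
$$\binom{3k}{i}e^{-10i}(10e)^i\le(120e^{-8})^i\le e^{-3i}.$$
So, except with probability $e^{-\kappa\sqrt\ell}$, a large crowd follows the line, and at least $3k/4$ of the targeted blocks receive two or more agents on every leaf. These blocks contribute nothing to $r_j$. Any other targeted block contributes at most seven: one on each leaf and four at the centre. Thus
$$V_{j+1}-V_j\ge3+4\cdot\tfrac{3k}4-3\cdot\tfrac k4\ge3+2k .$$

Since $Le^{-\kappa\sqrt\ell}\to0$, whp these bounds hold for all $j\le J$. The increments are then always at least three. As $n_j\ge V_j$, once $V_j\ge\sqrt\ell$ they are at least $\min(2R-3,V_j/30)$. Because $V_j\le N$, at most $\sqrt\ell+31\log N$ increments are smaller than $2R-3$. For large $C_1$ this gives
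$$4RJ-\sum_{j\le J}r_j=V_{J+1}-V_1\ge(2R-3)L/4\ge N/10 .$$
From time $3J+1$ on, the $4RJ$ sites of the first $J$ columns hold at most $\sum_{j\le J} r_j$ agents, since nobody else enters them. ∎

### D. Dealing the agents out

**Lemma 5.** After a launch, the system freezes within $O(\log N)$ steps with probability at least $e^{-6}-o(1)$.

*Proof.* With probability $e^{-6}+o(1)$, each lobby site receives exactly one agent. The other $N-6$ agents are then at the root register, and the rest of the grid is empty.

We first analyse the abstract protocol, in which groups of every size obey their instructions. The $s$ agents of a node are at $D_1$ or $D_2$ at the same times, so both children receive their exact numbers simultaneously. Let $\tau$ be the time spent in the node.

*Small nodes.* If one side holds $n$ agents and has surplus $d\ge1$, the next discrepancy is $d'=|\mathrm{Bin}(n,d/n)-d|$. For $d\ge2$ we have $\mathbb Ed'\le\sqrt d\le\frac34d$. For $d=1$ we have $\mathbb Ed'=2(1-1/n)^n\le\frac34$. Hence
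$$\Pr(\tau>t+2)\le s(3/4)^t. \tag{4}$$

*Big nodes.* The surplus $d$ at $S_1$ lies in $[u,3u]$, except with probability at most $2e^{-2s^{0.2}}$. Given such a $d$, let $\nu$ be the number of trial groups of size exactly $d$. The attempt succeeds if $\nu=1$.

By Stirling's formula,
$$\Pr\bigl(\mathrm{Bin}(m,d/m)=d\bigr)\sim(2\pi d)^{-1/2}\qquad(d\to\infty,\ d/m\to0).$$
This applies to one trial with $m=s_1+d$. Given that this trial has size $d$, it applies to a second with $m=s_1$. Put $x=\lfloor\sqrt u\rfloor/\sqrt{2\pi d}$, which lies in $[0.23,0.4]$. Then
$$\Pr(\nu=1)\ge\mathbb E\nu-\mathbb E[\nu(\nu-1)]\ge x-x^2-o(1)>0.17 .$$
So each attempt succeeds with probability at least $1/6$.

*Total time.* By this bound and (4), there is an absolute $\theta>0$ such that $\mathbb Ee^{\theta\tau}\le2$ for big nodes and $\mathbb Ee^{\theta\tau}=O(s)$ for small nodes. A path from the root to a row has at most $\log_2N$ internal nodes, of which $O(\log\log N)$ are small. Their times are independent, so
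$$\mathbb E\exp\Bigl(\theta\sum\tau\Bigr)\le N\exp\bigl(O((\log\log N)^2)\bigr)=N^{1+o(1)}.$$
Take $C_0=3/\theta$. By Markov's inequality and a union bound, whp every row has its agents by time $t_*$.

*Simulation by registers.* Whp every occupied station holds at least $\ell/4$ agents up to time $t_*$. Indeed, in a small node the discrepancy exceeds $s/8$ with probability at most $2e^{-s/32}\le2e^{-\ell/16}$ per step. Otherwise both sides hold at least $s/8\ge\ell/4$ agents. In an attempt of a big node, all groups have size at least $u/2\ge\ell/4$, except with probability $e^{-\kappa s^{0.2}}$. These probabilities sum to $o(1)$ over all nodes and steps.

So (R) reproduces the protocol exactly and leaves no agent behind. The first block of each row receives its $h$ agents at $P$, in an otherwise empty row.

*Filling a row.* Suppose $h$ agents arrive at $P$ in an empty block of column $j<L$. They go to the centre and split, leaving $i$ agents at $P$ and $h-i$ at $Q$.

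- If $i=4$, the crowd at $Q$ goes on to the next block, and four agents remain.
- If $i\in\{1,h-1\}$, the crowd of size $h-1$ splits again at once.
- Otherwise all $h$ agents return to the centre and split again.

Each split produces $i=4$ with probability at least $\kappa$. By the binomial bounds, whp every block of every row has exactly $b$ agents after $O(\log N)$ steps. No large crowd visits a leaf $Z$ meanwhile, so the rows do not interact. A block with $b$ agents never loses one. By Lemma 1(ii) and a union bound, whp all blocks are free of crowds after another $O(\log N)$ steps. ∎

### E. Proof of Theorem 1

We show that from any configuration the system freezes within $O(\log N)$ steps with probability bounded below. The Markov property then gives the theorem. By Lemma 5, it suffices to reach a launch or a frozen configuration, and we stop as soon as either occurs.

Consider a configuration at rest with a crowd of $n$ agents at $W$. With probability bounded below, the first leak occurs within $\lceil\log N\rceil$ steps and consists of one agent. If $F_1$ was empty and $n=2$, the system is now frozen. If $F_1$ was empty and $n\ge4$, the odd crowd left at $W$ joins the leaked agent. Two steps later a sweep starts with at least $n$ agents.

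Each of the following stages takes $O(\log N)$ steps and, by (2), succeeds with probability bounded below.

1. Come to rest, by Lemma 3.
2. If $F_1$ is occupied, wait for a single leak and come to rest again without further leaks. The pair at $F_1$ leaves, and only whole crowds pass through $F_1$ afterwards. So $F_1$ is now empty.
3. Wait for a single leak, which starts a sweep, and come to rest again without further leaks. By Lemma 4(a) there are at least $N/10$ empty sites, so $W$ holds at least $N/10$ agents. Again $F_1$ is empty.
4. Wait for a single leak. By Lemma 4(b), the resulting sweep ends in a launch. ∎

### F. Proof of Theorem 2

Suppose $m$ agents are in crowds and $H\ge1$ sites are empty. The set $U$ of empty or crowded sites has exactly $m$ elements, and $m/2\le H\le m$.

(a) For $y\in U$ put $\lambda_y=\sum_xn_xK(x,n_x;y)$, where $x$ runs over the crowded sites and $n_x$ is the size of the crowd at $x$. Since $n_x/2\ge1$, Bernoulli's inequality shows that $y$ is empty after the step with probability
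$$\prod_x\bigl(1-K(x,n_x;y)\bigr)^{n_x}\ge(1-\lambda_y/2)_+^2 .$$
The right side is convex and nonincreasing in $\lambda_y$, and $\sum_{y\in U}\lambda_y\le m$. So the new number $H'$ of empty sites satisfies $\mathbb EH'\ge m/4\ge H/4$.

The events that two given sites are empty are negatively correlated, because $1-\alpha-\beta\le(1-\alpha)(1-\beta)$ for probabilities $\alpha,\beta$. Hence $\operatorname{Var}H'\le\mathbb EH'$, and Chebyshev's inequality gives $\Pr(H'<H/8)\le16/H$. Summing over the first step at which such a drop occurs,
$$\Pr(T\le t)\le\sum_{i=0}^{t-1}\frac{16\cdot8^i}H\le\frac{3\cdot8^t}H .$$

(b) Fix a site $x$. For $y\ne x$, start with two agents at $x$, none at $y$, and one on every other site. Until $y$ is visited, this process agrees off $y$ with the process of $N+1$ agents in which $y$ is also occupied, with the rule extended arbitrarily to $n=N+1$. The latter process does not depend on $y$.

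Suppose $q_t$ sites have been crowded in it by time $t$. Then at most $q_t+1$ agents are in crowds, so $q_{t+1}\le2q_t+1$ and $q_t<2^{t+1}$. The average of $\Pr(T\le t)$ over $y$ is therefore at most $2^{t+1}/(N-1)$. Summing the complementary probabilities over $0\le t<\lfloor\log_2(N-1)\rfloor$ shows that the average of $\mathbb ET$ is at least $\log_2(N-1)-3$.

(c) To freeze in one step, each empty site must receive an agent. By a union bound and the inequality of arithmetic and geometric means, for $N>6$ this has probability at most
$$\frac{m(m-1)\cdots(m-H+1)}{(N-1)^H}\le\Bigl(\frac{3m+2}{4(N-1)}\Bigr)^{m/2}.$$
The logarithm of the right side is convex in $m\in[2,N]$. The right side equals $2/(N-1)$ at $m=2$ and is exponentially small at $m=N$. For large $N$, each step thus freezes the system with probability at most $2/(N-1)$. ∎

## V. Summary and discussions

At unit density, the slow convergence found in [3] is not forced by the agents' lack of memory or by their purely local information. With a common ranking of the sites, a zero-range rule can freeze from every configuration in logarithmic time, and no such rule has a smaller worst-case order. Waiting still plays a role, as in the faster-is-slower effect of [3]: the pause of about $\log N$ steps at $W$ lets one disturbance die out before the next begins.

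The construction establishes what is possible and is not meant as a model of behaviour. Its constants are very large, it uses the exact value of $N$ and exact crowd sizes, and we have analysed it only at $g=1$. We do not claim that selfish agents would follow it. It remains open whether a simple rule attains logarithmic time, and whether one rule can do so for every number of agents up to $N$.

## References

[1] A. S. Chakrabarti, B. K. Chakrabarti, A. Chatterjee and M. Mitra, *The Kolkata Paise Restaurant problem and resource utilization*, Physica A **388**, 2420 (2009).

[2] A. Ghosh, A. Chatterjee, M. Mitra and B. K. Chakrabarti, *Statistics of the Kolkata Paise Restaurant problem*, New J. Phys. **12**, 075033 (2010).

[3] A. Ghosh, D. De Martino, A. Chatterjee, M. Marsili and B. K. Chakrabarti, *Phase transitions in crowd dynamics of resource allocation*, arXiv:1109.2541.

[4] C. Cooper, A. McDowell, T. Radzik, N. Rivera and T. Shiraga, *Dispersion processes*, arXiv:1712.03389.

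[5] A. Biswas, A. Sinha and B. K. Chakrabarti, *Achieving maximum utilization in optimal time for learning or convergence in the Kolkata Paise Restaurant problem*, arXiv:2311.05705.

[6] D. Dhar, V. Sasidevan and B. K. Chakrabarti, *Emergent cooperation amongst competing agents in minority games*, Physica A **390**, 3477 (2011).

[7] S. Alpern and D. J. Reyniers, *Spatial dispersion as a dynamic coordination problem*, Theory and Decision **53**, 29 (2002).

[8] J. Burman et al., *Time-optimal self-stabilizing leader election in population protocols*, arXiv:1907.06068.

[9] L. Gąsieniec, T. Grodzicki and G. Stachowiak, *Improving efficiency in near-state and state-optimal self-stabilising leader election population protocols*, arXiv:2502.01227.
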